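# On the resolution limit of regularization algorithms in learning theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning with a kernel is a linear inverse problem whose operator is known only through a random sample. We determine, up to one logarithmic factor, the best mean squared error that can be guaranteed from the singular values of this operator and the Fourier coefficients of the target. No decay, monotonicity or spacing condition is imposed on either sequence. We assume that the kernel is bounded, that the target lies in the reproducing kernel Hilbert space, and that one known constant bounds both its norm and the sub-exponential noise.

The answer is an explicit functional in which singular values closer than $m^{-1/2}$, where $m$ is the number of inputs, act as if they coincided. Thresholding in the empirical eigenbasis attains this functional within a factor $O(\log m)$ for every kernel and marginal. Conversely, for every pair of sequences with signal above the noise level, no algorithm beats it by more than an absolute constant on all problems compatible with the pair. We deduce minimax rates, up to the logarithm, for arbitrary source functions, monotone or not, and for sparse priors under power-law eigenvalues. The rates can be polynomially slower than those of the inverse problem with known operator, and polynomially faster than those of the classical regularization schemes.

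*Keywords:* Learning theory; Regularization theory; General source conditions; Minimax rates

## 1. Introduction

We study the estimation of a regression function $f_\rho$, belonging to a reproducing kernel Hilbert space (RKHS) $\mathcal H$, from $n$ random examples. Bauer, Pereverzev and Rosasco [1] showed that the linear regularization methods for ill-posed problems are also learning algorithms. They derived rates under a general source condition $f_\rho=\phi(T)v$, where $T$ is the covariance operator.

They also identified a difficulty specific to learning. The prior is expressed through $T$, the algorithm sees only the empirical operator $T_{\mathbf x}$, and smoothness need not survive this change of operator. Their remedy was to build $\phi$ from operator monotone functions. Lower bounds for such priors were left open [1, Remark 16].

This leads to a more basic question. *How much of the spectral structure of $T$ can be used by an algorithm that sees only examples?* Source conditions and capacity conditions are statements about two sequences: the singular values $s_j$ of the embedding $\mathcal H\to L^2$, and the sizes $a_j$ of the Fourier coefficients of $f_\rho$. We ask for the best error bound in terms of these sequences themselves.

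If the operator is known and the data contain white noise of level $\varepsilon$, the answer is of order $\sum_j\min(a_j^2,\varepsilon^2)$ [9]. For learning we show that it must be replaced by

$$
\mathcal R(s,a)=\inf_{A}\Big\{\varepsilon^2(1+|A|)+\sum_j a_j^2\,\frac{h^2}{h^2+d_j(A)^2}\Big\},
\qquad d_j(A)=\inf_{i\notin A}|s_i-s_j|. \tag{1}
$$

Here $A$ runs over finite sets of indices, the kernel is bounded by $1$, and $\varepsilon=\sigma/\sqrt n$, where $\sigma$ bounds the noise and $\|f_\rho\|_{\mathcal H}$. The resolution is $h=1/\sqrt m$, where $m\ge n$ counts labeled and unlabeled inputs together. Ordinary supervised learning is the case $m=n$.

We prove that one algorithm, which knows only $\sigma$, has mean squared error at most $C\mathcal R\log m$ (Theorem 3). For every admissible pair $(s,a)$ with $\sum a_j^2\ge\varepsilon^2$, every algorithm has error at least $c\mathcal R$ on some problem compatible with the pair, even if it is told the pair (Theorem 5). The constants are absolute, and no single algorithm can avoid the logarithm (Proposition 7). As in [1], the point of view is kernel independent. The upper bound holds for all bounded kernels, and the lower bound is proved for the linear kernel on the unit ball of $\ell^2$, into which all of them embed.

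Two consequences illustrate the result.

- **Arbitrary source conditions.** Up to the logarithm, the minimax error is that of the inverse problem with known operator, after the prior is replaced by an explicit maximal function at scale $h$ (Corollary 8). This quantifies the instability pointed out in [1].
- **Sparse targets.** Let $s_j^2$ be proportional to $j^{-2}$, let $m=n$, and let the target be an unknown eigenfunction in the unit ball of $\mathcal H$. The ideal risk with known operator is of order $n^{-1}$. The minimax rate for learning is $n^{-3/4}$, up to the logarithm. The schemes of [1] cannot improve on $n^{-2/3}$, however their parameter is chosen (Corollary 11 and Proposition 12).

Much has been proved since [1]. Optimal rates for Hölder priors are in [4,2], and less regular spectra are treated in [3]. Nondecreasing index functions are considered in [19,16], and [12] removes operator monotonicity when $\phi$ is covered by the qualification. The minimax lower bounds in [2,3,4,19] keep the marginal distribution fixed, so they cannot detect the cost of not knowing $T$. Remark 9 explains why this does no harm for the usual priors. Matching bounds for a given spectral method on a given problem are obtained in [15], and optimal choices among spectral shrinkage estimators are studied in [14,18]. Our comparison is with all estimators. Inverse problems with a noisy operator appear in [13], with priors that do not depend on the operator.

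The type of algorithm we use is not new. Thresholding and its oracle inequality come from [8], thresholding of empirical eigenfeatures is studied in [11,10,20], and our use of unlabeled inputs follows [5]. The upper bound starts from the standard identity of eigenvector perturbation theory [6]. Lower bounds obtained by rotating eigenspaces are familiar in principal component analysis [23]. To our knowledge, the functional (1) and the two bounds that identify it are new.

The paper is organized as follows. Section 2 fixes the setting and introduces spectral priors. Section 3 presents the algorithm, proves the two main theorems and applies them to source conditions. The probabilistic estimates are proved at the end.

## 2. Learning in RKHS with spectral priors

We first describe the data, then the operators involved, and finally the priors. Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

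### 2.1. Examples and unlabeled inputs: notation and assumptions

Let $\rho$ be a probability measure on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho$. We write $\|\cdot\|_\rho$ for the norm of $L^2(X,\rho_X)$. Let $m\ge n\ge3$. The data $\mathbf z$ consist of $n$ independent examples $(x_k,y_k)$ drawn from $\rho$ and $m-n$ further independent inputs drawn from $\rho_X$.

Let $\mathcal H$ be a separable RKHS with a measurable kernel satisfying $K(x,x)\le1$. We assume that $f_\rho$ agrees almost everywhere with an element of $\mathcal H$, and we identify it with the one of minimal norm. For a known $\sigma>0$ we require

$$
\|f_\rho\|_{\mathcal H}\le\sigma,\qquad
\mathbb E\big[e^{|y-f_\rho(x)|/\sigma}\,\big|\,x\big]\le3\quad\text{almost surely}. \tag{2}
$$

The second condition holds for $N(0,\sigma^2)$ noise and for noise bounded by $\sigma$. Throughout,

$$
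\varepsilon=\sigma/\sqrt n,\qquad h=1/\sqrt m,\qquad L=\log m .
$$

### 2.2. Covariance operators and their singular systems

With $K_x=K(x,\cdot)$, put

$$
T=\int_X K_x\otimes K_x\,d\rho_X(x),\qquad T_{\mathbf x}=\frac1m\sum_{k=1}^mK_{x_k}\otimes K_{x_k}.
$$

Both operators are positive with trace at most $1$, and $\|g\|_\rho^2=\langle Tg,g\rangle$ for $g\in\mathcal H$. Inner products without a subscript are taken in $\mathcal H$. For deterministic $g$, independence gives

$$
\mathbb E\|(T_{\mathbf x}-T)g\|_{\mathcal H}^2\le h^2\|g\|_\rho^2. \tag{3}
$$

Let $t_j=s_j^2$ be the eigenvalues of $T$ in nonincreasing order, continued by zeros if necessary. For $s_j>0$, let $e_j$ be corresponding orthonormal eigenvectors. The functions $\psi_j=e_j/s_j$ are orthonormal in $L^2(X,\rho_X)$.

We define $\hat t_i,\hat s_i,\hat e_i,\hat\psi_i$ in the same way from $T_{\mathbf x}$, choosing the eigenvectors as measurable functions of $T_{\mathbf x}$. The $\hat\psi_i$ are orthonormal for the empirical measure of the $m$ inputs.

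### 2.3. A priori assumptions: spectral priors

**Definition 1.** A pair $(s,a)$ of nonnegative sequences is *admissible* if $s$ is nonincreasing, $a_j=0$ whenever $s_j=0$, and

$$
\sum_js_j^2\le1,\qquad \sum_{s_j>0}a_j^2/s_j^2\le\sigma^2 .
$$

A problem is *compatible* with $(s,a)$ if $T$ has eigenvalues $s_j^2$ and, for some choice of eigenvectors, $|\langle f_\rho,\psi_j\rangle_\rho|\le a_j$ for all $j$ with $s_j>0$. A *spectral prior* is any set $\Theta$ of admissible pairs.

Every problem satisfying (2) is compatible with the pair formed by its own singular values and absolute Fourier coefficients.

The map $x\mapsto K_x$ turns every problem above into one with the linear kernel on the closed unit ball of $\ell^2$. For this kernel, let $\mathcal P(\Theta)$ be the set of distributions that satisfy (2) and are compatible with some pair in $\Theta$. The minimax error is

$$
\mathcal M(\Theta)=\inf_{\hat f}\ \sup_{\rho\in\mathcal P(\Theta)}\mathbb E\|\hat f-f_\rho\|_\rho^2 .
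$$

The estimator may depend on $\Theta$ and need not belong to $\mathcal H$. For a single pair we write $\mathcal M(s,a)$.

**Remark 1** (*Meaning of the functional*). In (1), $A$ is the set of coefficients that are estimated, at a cost $\varepsilon^2$ each. A coefficient outside $A$ has $d_j(A)=0$ and is lost entirely. Hence

$$
\mathcal R(s,a)\ge\varepsilon^2+\mathcal R_0(a),\qquad \mathcal R_0(a)=\sum_j\min(a_j^2,\varepsilon^2).
$$

A coefficient inside $A$ still loses the fraction $h^2/(h^2+d_j(A)^2)$ of its energy to the discarded directions. To recover it, one must also estimate its neighbours in the spectrum. Since $s_i\to0$, we always have $d_j(A)\le s_j$.

## 3. Optimal regularization in learning theory

We present the algorithm, prove the upper and lower bounds, and then evaluate them on several priors.

### 3.1. The regularization algorithm

Set $I=\{i:\hat t_i\ge L/n\}$ and $\tau=15\,\varepsilon\sqrt L$. The estimator is

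$$
f_{\mathbf z}=\sum_{i\in I}\hat c_i\,\mathbf 1\{|\hat c_i|>2\tau\}\,\hat\psi_i,
\qquad \hat c_i=\frac1n\sum_{k=1}^ny_k\hat\psi_i(x_k). \tag{4}
$$

For $m=n$, this is spectral cut-off at level $L/n$ followed by removal of the small coefficients. It is computed from one eigendecomposition of the kernel matrix. The number $\hat c_i$ estimates

$$
\theta_i=\frac1m\sum_{k=1}^mf_\rho(x_k)\hat\psi_i(x_k)=\hat s_i\langle f_\rho,\hat e_i\rangle .
$$

Sums involving $\hat e_i$ or $\theta_i$ are understood to run over indices with $\hat s_i>0$.

### 3.2. Main results

The following lemma collects the effects of random sampling. It is proved in Section 3.4.

**Lemma 2.** *Assume (2) and put $\eta=6h\sqrt L$. There is an event $G$ of probability at least $1-10m^{-6}$ on which*

$$
|\hat s_i-s_i|\le3\eta\quad\text{for all }i,\qquad\quad T\le2T_{\mathbf x}+4\eta^2, \tag{5}
$$

$$
|\hat c_i-\theta_i|\le\tau\quad\text{for all }i\in I. \tag{6}
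$$

**Theorem 3.** *For every kernel as in Section 2.1, and every $\rho$ that satisfies (2) and is compatible with an admissible pair $(s,a)$, the estimator (4) satisfies*

$$
\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho^2\le C\,L\,\mathcal R(s,a).
$$

The main step is to bound the energy of $f_\rho$ in the discarded empirical directions. The set $A$ is arbitrary, so there is no single spectral gap to rely on.

**Lemma 4.** *Under the assumptions of Theorem 3, for every finite set $A$,*

$$
\mathbb E\Big[\mathbf 1_G\sum_{i\notin A}\theta_i^2\Big]\le CL\sum_ja_j^2\frac{h^2}{h^2+d_j(A)^2}.
$$

**Proof.** Write $d_j=d_j(A)$ and $E=T_{\mathbf x}-T$. Split $f_\rho=f'+f''$, where $f'$ contains the components along those $e_j$ with $d_j\le6\eta$. Then

$$
\mathbb E\sum_i\hat t_i\langle f',\hat e_i\rangle^2=\|f'\|_\rho^2\le\sum_{d_j\le6\eta}a_j^2 .
$$

This has the required size, because $h^2+d_j^2\le CLh^2$ for these indices.

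The remaining indices have $d_j>6\eta$. They belong to $A$, so there are finitely many. To each we attach the integer power of two $\ell\in(d_j/32,d_j/16]$ and the point $q=\ell\lfloor s_j/\ell\rfloor$. Group together the indices with the same pair $W=(\ell,q)$, and write accordingly $f''=\sum_Wf_W$. This decomposition is deterministic. Since $h<d_j\le1$, at most $3L$ values of $\ell$ occur.

Work on $G$, and let $i\notin A$ and $j$ belong to the group $W$. By (5), $|\hat s_i-s_j|\ge d_j/2\ge8\ell$. Also $q\ge15\ell$, because $s_j\ge d_j$. Therefore

$$
|\hat s_i-q|\ge7\ell,\qquad |t_j-q^2|\le3\ell q,\qquad |\hat t_i-q^2|\ge7\ell q. \tag{7}
$$

Define the deterministic functions

$$
f_{W,p}=\Big(\frac{T-q^2}{3\ell q}\Big)^pf_W,\qquad p=0,1,\dots
$$

They satisfy $\|f_{W,p}\|_\rho\le\|f_W\|_\rho$. We use the identity $(\hat t_i-t_j)\langle e_j,\hat e_i\rangle=\langle Ee_j,\hat e_i\rangle$ and expand $(\hat t_i-t_j)^{-1}$ in powers of $t_j-q^2$. This gives

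$$
\hat s_i\langle f_W,\hat e_i\rangle
=\frac{\hat s_i}{\hat t_i-q^2}\sum_{p\ge0}\Big(\frac{3\ell q}{\hat t_i-q^2}\Big)^p\langle Ef_{W,p},\hat e_i\rangle .
$$

The prefactor has modulus at most $1/|\hat s_i-q|$, and by (7) the ratio of the series has modulus at most $1/2$. The Cauchy–Schwarz inequality yields

$$
\hat t_i\langle f'',\hat e_i\rangle^2\le
\Big(\sum_{W,p}\frac{2^{-p}\ell^2}{(\hat s_i-q)^2}\Big)
\Big(\sum_{W,p}\frac{2^{-p}}{\ell^2}\langle Ef_{W,p},\hat e_i\rangle^2\Big).
$$

For fixed $\ell$, the points $q$ are distinct multiples of $\ell$ at distance at least $7\ell$ from $\hat s_i$. Hence $\sum_q\ell^2/(\hat s_i-q)^2\le2\sum_{k\ge7}k^{-2}\le1/3$, and the first factor is at most $2L$.

Now sum over $i\notin A$ using Bessel's inequality, and take expectations using (3):

$$
\mathbb E\Big[\mathbf 1_G\sum_{i\notin A}\hat t_i\langle f'',\hat e_i\rangle^2\Big]
\le4L\sum_W\frac{h^2\|f_W\|_\rho^2}{\ell^2}\le CL\sum_{d_j>6\eta}\frac{a_j^2h^2}{d_j^2}.
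$$

In the last sum $d_j>h$. Combining the estimates for $f'$ and $f''$ proves the lemma. □

**Proof of Theorem 3.** On $G$, the error in the $i$th coefficient of (4) is at most $3\min(|\theta_i|,\tau)$. Indeed, if the coefficient is kept then $|\theta_i|>\tau$ and the error is at most $\tau$. If it is dropped then the error is $|\theta_i|\le3\tau$.

The remainder $f_\rho-\sum_{i\in I}\theta_i\hat\psi_i$ is the projection of $f_\rho$ onto the spectral subspace where $T_{\mathbf x}<L/n$. Its $\mathcal H$-norm is at most $\sigma$. Since $4\eta^2\le144L/n$, the operator inequality in (5) gives, on $G$,

$$
\|f_{\mathbf z}-f_\rho\|_\rho^2\le146\Big(9\sum_{i\in I}\min(\theta_i^2,\tau^2)+L\varepsilon^2\Big).
$$

For every finite $A$, the sum is at most $|A|\tau^2+\sum_{i\notin A}\theta_i^2$. By Lemma 4, the event $G$ contributes at most $CL\,\mathcal R(s,a)$ to the expected error.

Outside $G$ we use a crude bound. With $g=n^{-1}\sum_{k\le n}y_kK_{x_k}$,

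$$
\|f_{\mathbf z}\|_\rho^2\le\|f_{\mathbf z}\|_{\mathcal H}^2\le\sum_{i\in I}\hat t_i^{-2}\langle g,\hat e_i\rangle^2\le n^2\|g\|_{\mathcal H}^2 .
$$

By (2), $\mathbb E\|g\|_{\mathcal H}^4\le\mathbb Ey^4\le C\sigma^4$. By the Cauchy–Schwarz inequality, the complement of $G$ therefore contributes at most $Cn^2\sigma^2m^{-3}\le C\varepsilon^2$. □

We next show that the loss of resolution affects every method.

**Theorem 5.** *For every admissible pair $(s,a)$ with $\sum_ja_j^2\ge\varepsilon^2$,*

$$
\mathcal M(s,a)\ge c\,\mathcal R(s,a).
$$

*The bound already holds for $N(0,\sigma^2)$ noise.*

**Proof.** We use Assouad's argument [22] in the following form. Consider problems indexed by $\vartheta\in\{\pm1\}^S$, with $S$ finite. Suppose that in each problem the distinct points $u_i$, $i\in S$, have mass at least $p_i$, and that the regression function equals $\vartheta_i\beta_i$ at $u_i$. Suppose also that changing one sign changes the law of the data by at most $1/2$ in Kullback–Leibler divergence. By Pinsker's inequality, any guess of $\vartheta_i$ is then wrong with average probability at least $1/4$. So every estimator has worst-case error at least

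$$
\tfrac14\sum_{i\in S}p_i\beta_i^2. \tag{8}
$$

Below, $(u_j)$ is the standard basis of $\ell^2$, elements of $\mathcal H$ are identified with vectors, and the noise is $N(0,\sigma^2)$.

*Step 1: the bound with known operator.* The *diagonal design* puts mass $t_j$ at $u_j$ and the remaining mass at $0$. For a finite $S\subset\{j:s_j>0\}$, take the targets $\sum_{j\in S}\vartheta_j\min(a_j,\varepsilon/2)\,u_j/s_j$. One sign change costs at most $n\varepsilon^2/(2\sigma^2)=1/2$. Applying (8) and enlarging $S$ gives

$$
\mathcal M(s,a)\ge\mathcal R_0(a)/16. \tag{9}
$$

*Step 2: assigning neighbours to the large coefficients.* Let $J=\{j:a_j>\varepsilon\}$. This set is finite, and admissibility gives $s_j>n^{-1/2}\ge h$ for $j\in J$.

Treat the elements $j$ of $J$ in turn. Call $i$ a candidate for $j$ if $i\notin J$, $i$ has not yet been assigned, and $|s_i-s_j|\le s_j/2$. Order the candidates so that their distances $|s_i-s_j|$ form a sequence $\delta_1\le\delta_2\le\cdots$. Let $k_j$ be the largest $k$, not exceeding the number of candidates, such that

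$$
k\,\varepsilon^2(h^2+\delta_k^2)\le a_j^2h^2, \tag{10}
$$

with $k_j=0$ if there is none. Assign the first $k_j$ candidates to $j$ and call this set $S_j$. The sets $S_j$ are disjoint. Put $S=\bigcup_jS_j$ and $A=J\cup S$.

Let $j\in J$ and $i\notin A$. Either $|s_i-s_j|>s_j/2$, or $i$ was a candidate for $j$ that was not chosen. By the maximality of $k_j$,

$$
\frac{a_j^2h^2}{h^2+d_j(A)^2}\le\frac{4a_j^2h^2}{s_j^2}+(k_j+1)\varepsilon^2 .
$$

The right-hand sides sum to at most $4\varepsilon^2+|A|\varepsilon^2$. The hypothesis implies $\mathcal R_0(a)\ge\varepsilon^2$, so

$$
\mathcal R(s,a)\le5\varepsilon^2+2|A|\varepsilon^2+\sum_{j\notin J}a_j^2\le7\mathcal R_0(a)+2|S|\varepsilon^2 .
$$

In view of (9), it remains to prove that $\mathcal M(s,a)\ge c|S|\varepsilon^2$.

*Step 3: rotating each large coefficient into its neighbours.* Fix $j$ with $k=k_j\ge1$. Write $t=t_j$ and $\gamma=2^{-9}$, and put

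$$
\alpha=\gamma\sqrt k\,\varepsilon/a_j,\qquad\beta=1-\sqrt{1-\alpha^2},\qquad \bar u=k^{-1/2}\sum_{i\in S_j}u_i .
$$

By (10), $\alpha\le\gamma$ and $\alpha\delta_k\le\gamma h$. On the span of $u_j$ and the $u_i$, $i\in S_j$, let $U_j$ be the rotation in the plane of $u_j$ and $\bar u$ with $U_ju_j=(1-\beta)u_j+\alpha\bar u$. On the same space let

$$
D=\operatorname{diag}(t_i-t),\qquad B=t+U_jDU_j^* .
$$

The matrix $B$ has exactly the eigenvalues $t_j$ and $t_i$, $i\in S_j$, and $U_ju_j$ is an eigenvector for $t_j$.

We have $Du_j=0$, $\|D\|\le\frac52\delta_ks_j$, and

$$
U_j^*u_j=(1-\beta)u_j-\alpha\bar u,\qquad U_j^*u_i=u_i+k^{-1/2}(\alpha u_j-\beta\bar u).
$$

Put $\zeta=8\gamma hs_j$, so that $3\alpha\|D\|\le\zeta\le t/64$. Since $\beta\le\alpha\le 1$, the formulas above give, for $i,l\in S_j$ with $i\ne l$,

$$
|B_{jj}-t|\le\zeta,\qquad|B_{ji}|\le\zeta/\sqrt k,\qquad|B_{ii}-t_i|\le\zeta/k,\qquad|B_{il}|\le\zeta/k. \tag{11}
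$$

*Step 4: a design that hides the rotation.* We represent $B$ as a sum of terms $w\,z\otimes z$ with positive weights. For $i\in S_j$, and for $i<l$ in $S_j$, take

$$
z=k^{-1/2}u_j\pm u_i,\quad w=\frac t{32}\pm\frac{\sqrt k\,B_{ji}}2;
\qquad\quad
z=u_i\pm u_l,\quad w=\frac t{32k}\pm\frac{B_{il}}2 .
$$

By (11), these weights are at least $t/64$ and $t/(64k)$, respectively. The terms reproduce all off-diagonal entries of $B$. They contribute $t/16$ to $B_{jj}$ and at most $t/8$ to $B_{ii}$. We complete the diagonal using $z=u_j$ and $z=u_i$. Since $t_i\ge t/4$, these last weights are at least $t/16$.

For each term, put mass $w\|z\|^2/2$ at each of the two points $\pm z/\|z\|$. The resulting measure has second moment $B$ and total mass $\operatorname{tr}B$. Do this for all $j$ with $k_j\ge1$. For every index $l$ outside these blocks, put mass $t_l/2$ at each of $\pm u_l$. The total mass is $\sum_lt_l\le1$, and we place the rest at $0$. Call this probability measure $\mu$, and set

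$$
f=\sum_{j:\,k_j\ge1}\frac{a_j}{s_j}\,U_ju_j .
$$

For $\vartheta\in\{\pm1\}^S$, let $Q_\vartheta$ multiply the $i$th coordinate by $\vartheta_i$ for each $i\in S$. Let $\mu_\vartheta$ be the image of $\mu$ under $Q_\vartheta$, and let $f_\vartheta=Q_\vartheta f$. These problems are isometric copies of one another, and all are compatible with $(s,a)$. For $i\in S_j$,

$$
f_\vartheta(u_i)=\vartheta_i\,\gamma\varepsilon/s_j,\qquad\mu_\vartheta(\{u_i\})\ge t_j/32. \tag{12}
$$

Changing $\vartheta_i$ only interchanges the two weights in each pair of terms involving $u_i$. These weights differ by at most $\zeta$ for the pair of the first kind, and by at most $\zeta/k$ for each of the $k-1$ pairs of the second kind. Since $\|z\|^2\le2$, the $\chi^2$ divergence between the two marginals is at most

$$
4\,\frac{\zeta^2}{t/64}+4(k-1)\frac{(\zeta/k)^2}{t/(64k)}\le\frac{512\,\zeta^2}t=\frac{2^{15}\gamma^2}m .
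$$

The squared $L^2$ distance between the two targets is $4\gamma^2\varepsilon^2B_{ii}/t\le10\gamma^2\varepsilon^2$. The Kullback–Leibler divergence for $m$ inputs and $n$ labels is therefore at most $2^{15}\gamma^2+5\gamma^2<1/2$. Now (8) and (12) give $\mathcal M(s,a)\ge\gamma^2|S|\varepsilon^2/128$. □

The two theorems reduce the minimax problem for any spectral prior to a deterministic calculation.

**Corollary 6.** *Let $\Theta$ be a spectral prior containing a pair with $\sum a_j^2\ge\varepsilon^2$. Then*

$$
c\sup_\Theta\mathcal R\le\mathcal M(\Theta)\le CL\sup_\Theta\mathcal R .
$$

*The upper bound is attained by (4), which does not depend on $\Theta$.*

**Proof.** A pair with $\sum a_j^2<\varepsilon^2$ has $\mathcal R\le2\varepsilon^2$, while every pair has $\mathcal R\ge\varepsilon^2$. Removing such pairs thus changes the supremum by at most a factor $2$. Apply Theorems 3 and 5. □

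**Proposition 7.** *Let $m=n$ be sufficiently large and $\sigma=1$. For every estimator there are an admissible pair $(s,a)$ and a compatible problem satisfying (2) on which its mean squared error is at least $c\,\mathcal R(s,a)\log n$.*

**Proof.** Take the diagonal design with $s_j=1/(2j)$ and standard Gaussian noise. Put $k=\lfloor n^{1/8}\rfloor$ and $\alpha^2=(\log k)/(4n)$, and consider the targets $\alpha\psi_j$, $j\le k$. For each of them, the choice $A=\{j\}$ gives $\mathcal R\le(2+16\alpha^2k^4)/n\le3/n$.

The targets are at mutual distance $\sqrt2\,\alpha$, and the mutual divergences equal $(\log k)/4$. By Fano's inequality [22], for $k\ge16$ any guess of $j$ is wrong with average probability at least $1/2$. So one of the targets forces an error of at least $\alpha^2/4$. □

### 3.3. Source conditions: stability and sparsity

Fix a sequence $s$ as in Definition 1 and any function $\phi:[0,1]\to[0,\sigma]$. The source condition $f_\rho=\phi(T)v$, $\|v\|_{\mathcal H}\le1$, corresponds to the prior

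$$
\Theta_\phi=\Big\{(s,a):a_j=\Phi_j|v_j|,\ \sum_jv_j^2\le1\Big\},\qquad\Phi_j=s_j\phi(s_j^2).
$$

Let $k(\Phi)$ be the largest integer $k\ge0$ such that $\Phi_i^2\ge k\varepsilon^2$ for at least $k$ indices $i$. If $\max_j\Phi_j\ge\varepsilon$, the white noise problem with known operator has minimax error of order $\varepsilon^2k(\Phi)$ [9,7]. For learning, the relevant sequence is the maximal function of Peetre type

$$
\Phi_i^*=\max_j\frac{\Phi_j}{\sqrt{1+m(s_i-s_j)^2}} .
$$

**Corollary 8.** *For every such $s$ and $\phi$ with $\max_j\Phi_j\ge\varepsilon$,*

$$
c\,\varepsilon^2k(\Phi^*)\le\mathcal M(\Theta_\phi)\le CL\,\varepsilon^2k(\Phi^*).
$$

**Proof.** Let $k=k(\Phi^*)\ge1$. The set $A=\{i:(\Phi_i^*)^2\ge(k+1)\varepsilon^2\}$ has at most $k$ elements. On $\Theta_\phi$, the sum in (1) is at most $\sup_{i\notin A}(\Phi_i^*)^2$. Thus $\mathcal R\le2(k+1)\varepsilon^2$.

Conversely, choose a set $S$ of $k$ indices with $(\Phi_i^*)^2\ge k\varepsilon^2$, and let $j(i)$ attain the maximum defining $\Phi_i^*$. Put $v_j^2=|\{i\in S:j(i)=j\}|/k$. For any $A$, the sum in (1) is at least

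$$
\frac1k\sum_{i\in S\setminus A}(\Phi_i^*)^2\ge\varepsilon^2|S\setminus A| .
$$

Hence $\mathcal R\ge(k+1)\varepsilon^2$ for this pair. Apply Corollary 6. □

**Remark 9** (*Stable priors*). Suppose that $\phi$ is nondecreasing and that $\phi(\min(4t,1))\le D\phi(t)$ for some $D\ge1$. This holds whenever $\phi$ is covered by a finite qualification in the sense of [1]. Separating the cases $s_j\le2s_i$ and $s_j>2s_i$ gives $\Phi_i^*\le\max(2D\Phi_i,2\varepsilon)$. Hence $k(\Phi)\le k(\Phi^*)\le CD^2(1+k(\Phi))$ for every spectrum. This is why the resolution limit does not appear in the usual rates.

**Example 10** (*An unstable monotone prior*). Let $m=n$ and $\sigma=1$. Take $s_1=n^{-1/4}$ and $s_j=s_1-h$ for $2\le j\le\sqrt n$, with all later singular values zero. Let $\phi$ be continuous and nondecreasing with $\phi(s_2^2)=0$ and $\phi(s_1^2)=1$. Then $k(\Phi)=1$, whereas $k(\Phi^*)\ge\lfloor\sqrt n/2\rfloor$. The inverse problem has error of order $n^{-1}$, and the learning problem has error at least $cn^{-1/2}$.

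For priors that are not ellipsoids, the effect is present even with a fixed, regular spectrum. In the rest of this subsection, let

$$
\sigma=1,\qquad t_j=\tfrac{b-1}b\,j^{-b},\qquad a_j=t_j^r|v_j|,\qquad b>1,\quad r\ge\tfrac12 .
$$

The classical Hölder prior is $\|v\|_2\le1$, with rate $n^{-2br/(2br+1)}$. Put $w_j=1+\lfloor h\,j^{1+b/2}\rfloor$. The singular values $s_j,\dots,s_{j+w_j-1}$ lie within $O(h)$ of each other. Implied constants may now depend on $b$, $r$ and $p$.

**Corollary 11.** *For sufficiently large $n$ and all $m\ge n$, we have $\omega\lesssim\mathcal M(\Theta)\lesssim\omega\log m$ in the following cases.*

*(i) If $\Theta$ is defined by $\|v\|_p\le1$, where $2/3\le p\le2$, then*

$$
\omega=\max_{j\ge1}\ \min\Big\{\frac jn,\ j^{-2br},\ j^{-brp}\Big(\frac{w_j}n\Big)^{1-p/2}\Big\}.
$$

*(ii) If $\Theta$ is defined by requiring that $v$ has at most one nonzero entry and $\|v\|_2\le1$, then*

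$$
\omega=\frac1n+(n^2m)^{-\frac{2br}{4br+b+2}} .
$$

**Proof.** By Corollary 6, it suffices to show that $\sup_\Theta\mathcal R\asymp\omega$. We first derive one upper and one lower estimate.

If $A\supset\{i:|i-j|<k\}$, then $d_j(A)\gtrsim s_j\min(1,k/j)$. These indices and the $j$th summand of (1) together cost at most a constant times

$$
k/n+a_j^2w_j^2/k^2+a_j^2h^2/t_j .
$$

The last terms sum to at most $1/m$. Take $k=\lceil(na_j^2w_j^2)^{1/3}\rceil$, and use this interval only for the finitely many $j$ with $a_j^2>1/n+(a_jw_j/n)^{2/3}$. Including also $\{1,\dots,J\}$ in $A$ gives, for every integer $J\ge0$,

$$
\mathcal R\lesssim\frac{1+J}n+\sum_{j>J}\min\Big\{a_j^2,\ \frac1n+\Big(\frac{a_jw_j}n\Big)^{2/3}\Big\}. \tag{13}
$$

For the lower estimate, place $N$ coefficients of size $\alpha$ at the indices $j,\ j+w_j,\dots,\ j+(N-1)w_j$. Each starts a block of $w_j$ consecutive indices. Either the block is contained in $A$, or its first index $i$ has $d_i(A)\lesssim h$. Hence

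$$
\mathcal R\gtrsim N\min(\alpha^2,w_j/n). \tag{14}
$$

(i) Note that $\omega\ge1/n$, and take $J=\lfloor n\omega\rfloor$. Distinguishing whether $a_j^2\le w_j/n$ shows that the $j$th summand of (13) is at most $2\min\{a_j^2,\ a_j^p(w_j/n)^{1-p/2}\}$. For $j>J$ this is at most $2|v_j|^p\omega$. Thus $\mathcal R\lesssim\omega$.

For the converse, fix $j$ and put

$$
N_*=(nj^{-2br}/w_j)^{p/2},\qquad N=\lceil\min(j/w_j,N_*)\rceil,\qquad\alpha=t_{2j}^rN^{-1/p}.
$$

The configuration in (14) then belongs to $\Theta$. If $N_*\le1$, it gives $\mathcal R\gtrsim j^{-2br}$. Otherwise $\alpha^2\gtrsim w_j/n$, and $\mathcal R\gtrsim\min(j,N_*w_j)/n$. Maximizing over $j$ proves (i).

(ii) Let $j_0=(n^2m)^{1/(4br+b+2)}$, so that $h\,j_0^{1+b/2}/n=j_0^{-2br}$. For a single coefficient at $j$, (13) gives

$$
\mathcal R\lesssim\frac1n+\min\Big\{j^{-2br},\ \big(j^{1+b/2-br}h/n\big)^{2/3}\Big\},
$$

provided that $w_j$ is replaced by $h\,j^{1+b/2}$ in the choice of $k$. This replacement is allowed, since the derivation of (13) used only $w_j\ge h\,j^{1+b/2}$.

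For $j\ge j_0$, the first entry of the minimum is at most $j_0^{-2br}$. For $j<j_0$, the second entry is at most $j_0^{-2br}$ if $br\le1+b/2$, and at most $1/n$ otherwise. The lower bound follows from $\mathcal R\ge1/n$ and from (14) with $N=1$, $j=\lceil j_0\rceil$ and $\alpha=t_j^r$. □

For $m=n$, the exponent in (ii) is $\min\{1,6br/(4br+b+2)\}$. It is less than $1$ exactly when $r<1/2+1/b$. It always exceeds the classical exponent $2br/(2br+1)$, which the schemes of [1] cannot improve.

**Proposition 12.** *Let $m=n$ and $f_{\mathbf z}^\lambda=g_\lambda(T_{\mathbf x})\,n^{-1}\sum_ky_kK_{x_k}$. Suppose that, for some $B,\gamma_\nu,\nu>0$ and all $t,\lambda\in(0,1]$,*

$$
|g_\lambda(t)|\le B/\lambda,\qquad|1-tg_\lambda(t)|\,t^\nu\le\gamma_\nu\lambda^\nu .
$$

*There are problems in the class of Corollary 11(ii), one for each $n$, such that with probability tending to one*

$$
\inf_\lambda\|f_{\mathbf z}^\lambda-f_\rho\|_\rho^2\ge c'\,n^{-2br/(2br+1)},
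$$

*where $c'>0$ does not depend on $n$.*

**Proof.** Use the diagonal design and standard Gaussian noise. Let $k=\lceil n^{1/(2br+1)}\rceil$ and $f_\rho=\alpha\psi_k$ with $\alpha=t_k^r$. Then $\alpha^2\asymp k/n$ and $nt_k\gtrsim k$. If $p_i$ is the observed frequency of $u_i$ and $\bar y_i$ is the mean of its labels, then $f_{\mathbf z}^\lambda(u_i)=p_ig_\lambda(p_i)\bar y_i$.

Fix $c_0\in(0,1)$ with $\gamma_\nu(16Bc_0^b)^\nu\le1/2$. By Chernoff's and Chebyshev's inequalities, with probability tending to one,

$$
t_i/2\le p_i\le2t_i\ \ (i\le k),\qquad|\bar y_k|\le2\alpha/s_k,\qquad\sum_{i\le c_0k}np_i\bar y_i^2\ge c_0k/2 .
$$

If $\lambda\ge8Bt_k$, then $|f_{\mathbf z}^\lambda(u_k)|\le\alpha/(2s_k)$, and the squared error is at least $\alpha^2/4$. Otherwise $p_ig_\lambda(p_i)\ge1/2$ for all $i\le c_0k$, and the squared error is at least $c_0k/(16n)$. □

**Remark 13** (*Scope*). The results concern the $\rho$-norm and targets in $\mathcal H$. Since $\sigma$ also bounds $\|f_\rho\|_{\mathcal H}$, they do not describe the limit of vanishing noise, for which see [17]. On the classical priors, our upper bound loses a logarithm against a suitably tuned linear method. Finally, Theorem 5 concerns guarantees based on $(s,a)$. Additional information on the eigenfunctions of a particular kernel may allow a finer resolution.

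### 3.4. Probabilistic estimates

We use the Bernstein inequality with intrinsic dimension [21, Theorem 7.7.1], applied to both signs. It extends from matrices to operators by compression to increasing finite-dimensional subspaces containing a top eigenvector of $V$.

**Proposition 14.** *Let $Z_1,\dots,Z_m$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|Z_k\|\le U$. Suppose that $\sum_k\mathbb EZ_k^2\le V$, where $V$ has finite trace and $v=\|V\|>0$. For $u\ge\sqrt v+U/3$,*

$$
P\Big[\Big\|\sum_kZ_k\Big\|>u\Big]\le8\,\frac{\operatorname{tr}V}v\exp\Big(-\frac{u^2/2}{v+Uu/3}\Big).
$$

**Proof of Lemma 2.** We begin with (5). Fix $\lambda\ge4\eta^2$ and put

$$
\xi_k=(T+\lambda)^{-1/2}K_{x_k},\qquad Z_k=\xi_k\otimes\xi_k-\mathbb E\,\xi_k\otimes\xi_k .
$$

Proposition 14 applies with $U=1/\lambda$ and $V=(m/\lambda)\big(T(T+\lambda)^{-1}+e\otimes e\big)$, where $e$ is any unit vector. We have $m/\lambda\le v\le2m/\lambda$ and $\operatorname{tr}V/v\le1+1/\lambda\le m$.

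The value $u=m\eta/\sqrt\lambda$ is admissible, and

$$
\frac{u^2/2}{v+Uu/3}\ge\frac{18mL/\lambda}{13m/(6\lambda)}\ge8L .
$$

Take a union bound over $\lambda=4^l\eta^2$, $1\le l\le m$. With probability at least $1-8m^{-6}$, all these values satisfy

$$
-\frac\eta{\sqrt\lambda}(T+\lambda)\le T_{\mathbf x}-T\le\frac\eta{\sqrt\lambda}(T+\lambda).
$$

The case $l=1$ gives $T\le2T_{\mathbf x}+4\eta^2$. Given $i$, let $\bar s=\max(s_i,\eta)$ and choose $l$ with $\bar s<\sqrt\lambda\le2\bar s$. The min–max principle yields $|\hat t_i-t_i|\le3\eta\bar s$. If $s_i\ge\eta$, we divide by $\hat s_i+s_i$. Otherwise we use $|\hat s_i-s_i|^2\le|\hat t_i-t_i|$. In both cases $|\hat s_i-s_i|\le3\eta$.

We turn to (6). By (2), $\mathbb E[e^{|y|/\sigma}\mid x]\le3e$. Expanding the exponential gives

$$
\mathbb E[e^{wy}\mid x]\le1+wf_\rho(x)+8w^2\sigma^2\qquad\text{for }|w|\le1/\sigma. \tag{15}
$$

Condition on the unordered collection of the $m$ inputs. This fixes $I$, $\hat\psi_i$ and $\theta_i$, and the labeled inputs form a uniformly random subset of size $n$. For $i\in I$ we have $|\hat\psi_i|\le1/\hat s_i\le\sqrt{n/L}$. So (15) applies with $w=u\hat\psi_i(x)$, where now $u=\pm\sigma^{-1}\sqrt{L/n}$.

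By Maclaurin's inequality, the average product of $n$ out of $m$ positive numbers is at most the $n$th power of their mean. The empirical means of $f_\rho\hat\psi_i$ and $\hat\psi_i^2$ are $\theta_i$ and $1$. Hence, conditionally,

$$
\mathbb E\,e^{nu\hat c_i}\le(1+u\theta_i+8u^2\sigma^2)^n\le e^{nu\theta_i+8L}.
$$

Since $n|u|\tau=15L$, Markov's inequality gives $P[|\hat c_i-\theta_i|>\tau]\le2m^{-7}$. There are at most $m$ indices in $I$, so (6) fails with probability at most $2m^{-6}$. □
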